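# LOCAL ANTI-CYCLING RULES FOR THE MULTIPLEX METHOD NEED LINEAR MEMORY

Claude

*Autonomous unpublished manuscript*

Before each move, the multiplex method corrects its operation set by dropping and adding variables. We call a rule for selecting them local if it sees the regression coefficients, direction numbers and scaling factors of the present set, but not the matrix of the problem. Part I shows that, for problems with $N$ variables, a deterministic local rule needs $\Omega(N)$ bits of memory to avoid cycling, and that a randomized local rule with $o(N)$ bits has exponential expected running time in the worst case. Part II shows that $O(N\log N)$ bits suffice for finiteness, even if only signs are seen. If the whole inverse Gram matrix may be consulted, no memory is needed.

## I. A LOWER BOUND FOR ALL LOCAL RULES

### 1. Statement of the Problem and of the Main Result

We use the multiplex method of Frisch [2] in the form given by Abrham [1]. Let $y=(x_1,\dots,x_n)$ be the vector of basic variables. The function $\mathbf b_0\cdot y$ is to be maximized subject to bounds on the variables

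$$x_j=b_{j0}+\mathbf b_j\cdot y,\qquad j=1,\dots,N .$$

Fix a feasible point $X$, and let $H$ be the set of variables which are at a bound there. Changing the sign of $\mathbf b_j$ where necessary, we regard these bounds as lower bounds. An *operation set* is a set $S\subseteq H$ whose vectors $\mathbf b_j$ are linearly independent. Put

$$F(B)=\tfrac12\Big|\mathbf b_0+\sum_{j\in H}B_j\mathbf b_j\Big|^2 .$$

The vector $B(S)$ of *regression coefficients* minimizes $F$ among the vectors supported on $S$. The direction and the *direction numbers* are

$$\mathbf d(S)=\mathbf b_0+\sum_jB_j(S)\mathbf b_j,\qquad d_j(S)=\mathbf b_j\cdot\mathbf d(S),\quad j=0,\dots,N.$$

Thus $d_0(S)=2F(B(S))$. For $j\in H$, the number $d_j(S)$ is the derivative $\partial F/\partial B_j$ at $B(S)$, and it vanishes for $j\in S$.

The set $S$ is *sign correct* if $B(S)\ge0$. A variable $j\in H$ is *inadmissible* if $d_j(S)<0$. The instructions of [1, Part I, Sec. 3] are these.

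* **Case I.** If $S$ is not sign correct, drop at least one variable, using only variables with negative coefficients.
* **Case II.** If $S$ is sign correct and there are inadmissible variables, add at least one of them, preserving independence.
* **Cases III and IV.** Otherwise we call $S$ *final*. If $d_0=0$, the point is optimal. If $d_0>0$, move as far as possible along $\mathbf d(S)$ and continue from the new point with the same $S$.

A final set gives the minimum of $F$ over $B\ge0$. Cases I and II therefore form an active-set method for nonnegative least squares.

The finiteness proof in [1] shows that there are finitely many moves. It presupposes that Cases I and II lead to a final set, and the instructions do not say which variables to select. We ask what a selection rule must be like for this to hold.

For $j\in H$ let $\rho_j(S)$ be the distance from $\mathbf b_j$ to the span of $\{\mathbf b_i:i\in S,\ i\ne j\}$. For $j\in S$, the numbers $\rho_j^{-2}$ form the diagonal of the inverse Gram matrix of $S$. Dropping $j$ raises $d_0$ by $B_j^2\rho_j^2$, and adding an inadmissible $j$ lowers it by $d_j^2/\rho_j^2$. The *display* consists of $X$, $S$ and the exact values of all the $B_j$, $d_j$, $\rho_j$ and $|\mathbf b_j|$, each with its index.

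*A local rule with $\mu$ bits of memory has at most $2^\mu$ memory states. From the present display and memory state it chooses, possibly at random, a change permitted by the instructions and a new memory state.*

The rule may also update its memory at a move. It may depend on $n$, $N$, $\mathbf b_0$ and the bounds, and its computing power is unrestricted. Selection by least index, by largest coefficient, by largest normalized coefficient, or by the effect on $d_0$ is local with $\mu=0$. So are the random and block versions of these rules.

**Theorem 1.** *Let $k\ge1$, $n=5k+5$ and $N=2n$. There is a linear programme of this size, with rational data, a bounded feasible set and a given interior initial point, which has the following property. For every local rule with $\mu$ bits of memory, the variables $x_{n+1},\dots,x_N$ can be numbered so that the method arrives after $n$ moves at a nondegenerate vertex which is not optimal, and at this vertex:*

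(a) *the probability of reaching a final set within $T$ changes is at most $T\,2^{\mu+1-k/14}$, and the expected number of changes is at least $2^{k/14-\mu-1}$;*

(b) *if the rule is deterministic and $\mu<k/14-1$, the operation set cycles for ever.*

*Both conclusions also hold if the method is started at this vertex with the empty operation set.*

One programme thus serves for all rules, up to the order of its equations. In it, the rule must first add certain necessary variables, which look exactly like certain harmful ones. It must then drop the harmful ones, which by that time look exactly like the variables of a third group. Dropping any variable of the third group undoes all the work.

### 2. The Basic System of Vectors

Let $h\ge2k$. We use $k$ triples of indices $u_i,r_i,s_i$, a set $G$ of $h$ further indices, and one index $z$. Put

$$U=\{u_1,\dots,u_k\},\quad R=\{r_1,s_1,\dots,r_k,s_k\},\quad P=R\cup G,\quad H_0=U\cup P\cup\{z\}.$$

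Define

$$D=2k+h+2,\quad \Psi=h(2D+2h-1),\quad a=10h(4h^2+1),\quad C=2a-1-10\Psi .$$

Since $D\le2h+2$ and $h\ge2$, we have $C\ge10h(8h^2-6h-1)-1>D$.

Write $\Sigma_R=\sum_{j\in R}B_j$ and $\Sigma_G=\sum_{j\in G}B_j$. We define $\mathbf b_0$ and the $\mathbf b_j$ by prescribing the coordinates of $\mathbf f=\mathbf b_0+\sum_jB_j\mathbf b_j$, one for each element of $H_0$:

$$
\begin{aligned}
f_j&=B_j+1 &&(j\in R),\\
f_j&=B_j-2B_z+1 &&(j\in G),\\
f_z&=\Sigma_R+\Sigma_G-(2h-1)B_z-D,\\
f_{u_i}&=(5a+1)B_{u_i}-3aB_{r_i}-4aB_{s_i}-10(\Sigma_G+2h\Sigma_R)-C .
\end{aligned}\tag{1}
$$

We have $f_z-\sum_{j\in P}f_j=B_z-D-2k-h$. So $\mathbf f$ determines $B_z$, and then all the other coefficients. Hence the $\mathbf b_j$ form a basis, and every subset of $H_0$ is an operation set.

From (1),

$$2hf_z-(2h-1)\sum_{j\in G}f_j=\Sigma_G+2h\Sigma_R-\Psi ,$$

and consequently

$$(5a+1)(B_{u_i}+1)=f_{u_i}+3af_{r_i}+4af_{s_i}+20hf_z-10(2h-1)\sum_{j\in G}f_j .\tag{2}$$

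The squares of the coefficients on the right add up to

$$1+25a^2+100h(4h^2+1)=(5a+1)^2 .\tag{3}$$

Three kinds of operation sets will matter.

**Lemma 1.** *Every proper subset $S$ of $U$ is sign correct, and its inadmissible variables are exactly those of $U\setminus S$. Every other sign correct set contains $U$.*

Proof. Let $S\subsetneq U$. Its coefficients equal $C/(5a+1)>0$. At $B(S)$ we have $f_j=1$ on $P$ and $f_z=-D$. Moreover $f_u=0$ for $u\in S$ and $f_u=-C$ for $u\in U\setminus S$. Differentiating $F$ gives

$$
\begin{aligned}
d_u&=-(5a+1)C<0 &&(u\in U\setminus S),\\
d_j&\ge1-D+10C>0 &&(j\in P),\\
d_z&=(2h-1)D-2h>0 .
\end{aligned}
$$

Now let $S'$ be sign correct, and suppose that $S=S'\cap U\ne U$. By the inclusion $S\subseteq S'$ and by convexity,

$$F(B(S))\ge F(B(S'))\ge F(B(S))+\sum_{j\in S'\setminus S}d_j(S)B_j(S').$$

Hence $B_j(S')=0$ on $S'\setminus S$, so that $B(S')=B(S)$. An element $j\in S'\setminus S$ would then satisfy $0=d_j(S')=d_j(S)>0$. Therefore $S'=S$. ∎

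**Lemma 2.** *For every $E\subseteq P$ the set $U\cup E$ is sign correct. All the variables of $P\setminus E$ are inadmissible, and they have a common value of $d_j$ and a common value of $\rho_j$. The variable $z$ is inadmissible if and only if $G\subseteq E$.*

Proof. The vectors $\mathbf b_u$, $u\in U$, span the coordinates $f_u$, which may therefore be deleted in the minimization. After this deletion, $\mathbf b_j$ for $j\in P$ is the sum of the unit vectors of the coordinates $j$ and $z$. The assertion about $\rho_j$ follows by symmetry.

The coefficients on $E$ all equal

$$p=\frac{D-1}{|E|+1}>0,$$

and $f_z=|E|p-D=-(p+1)$. The equations $f_u=0$ give positive coefficients on $U$. For $j\in P\setminus E$ we obtain $d_j=1+f_z=-p$.

Finally, with $\gamma=|E\cap G|$,

$$d_z=-2(h+\gamma p)+(2h-1)(p+1)=(2h-1-2\gamma)p-1 .$$

This is negative if $\gamma=h$. If $\gamma<h$, then $|E|\le D-3$, so $p>1$ and $d_z>0$. ∎

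Call a triple $u_i,r_i,s_i$ *intact* if all three of its members are in the operation set.

**Lemma 3.** *Let $S=H_0\setminus K$, where $K\subseteq R$. The coefficients on $G\cup\{z\}$ are positive, and those on $R\setminus K$ equal $-1$. Every member $j$ of an intact triple has*

$$B_j(S)=-1,\qquad \rho_j(S)=1 .$$

*If $K=R$, then $S$ is final and $d_0(S)=2k$.*

Proof. The coordinates $f_j$ with $j\in K$ are fixed at $1$. All the others can be made zero. To do so, take

$$B_j=-1\ \ (j\in R\setminus K),\qquad B_z=D+h+|R\setminus K|,\qquad B_j=2B_z-1\ \ (j\in G),$$

and solve the equations $f_u=0$. This is therefore $B(S)$.

By (2), $B_{u_i}=-1$ in an intact triple. If both $r_i$ and $s_i$ are in $K$, then $B_{u_i}=(2a-1)/(5a+1)>0$. Also $d_j=1$ for $j\in K$, and $d_0=|K|$. Only the value of $\rho_j$ remains to be found.

Let $(\mathbf c_j)$ be the basis dual to $(\mathbf b_j)_{j\in H_0}$. For $j\in R$, the vector $\mathbf c_j$ is the unit vector of coordinate $j$. The vector $\mathbf c_{u_i}$ is read off from (2), and it has length $1$ by (3).

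The span of the vectors of $S$ is the orthogonal complement of $\{\mathbf c_l:l\in K\}$. If $j$ belongs to an intact triple, then $\mathbf c_j$ lies in this span. It is orthogonal to the other vectors of $S$, and $\mathbf c_j\cdot\mathbf b_j=1$. Hence $\rho_j=1/|\mathbf c_j|=1$. ∎

### 3. The Linear Programme

The lengths $|\mathbf b_j|$ still distinguish the four kinds of elements of $U\cup P$: the $u_i$, the $r_i$, the $s_i$ and the elements of $G$. We first remove this difference.

Let $\ell_1,\dots,\ell_4$ be the squared lengths for the four kinds. Choose an integer $L$ such that every $\Delta_t=L-\ell_t$ exceeds $1$. For $j\in U\cup P$ put $\tau_{tj}=(\Delta_t+1)/2$ if $j$ is of kind $t$, and $\tau_{tj}=(\Delta_t-1)/2$ otherwise. Adjoin a set $W=\{w_1,\dots,w_4\}$ of indices and four coordinates

$$f_{w_t}=B_{w_t}-\sum_{j\in U\cup P}\tau_{tj}B_j-\Lambda ,$$

where $\Lambda$ is a large integer. Every $\mathbf b_j$ with $j\in U\cup P$ now has squared length $L+\sum_t(\Delta_t-1)^2/4$.

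The vectors $\mathbf b_w$ span the new coordinates. So for $S\subseteq H_0$, the numbers $B_j,d_j,\rho_j$ $(j\in H_0)$ and $d_0$ of the set $W\cup S$ are those of $S$ in Sec. 2. We take $\Lambda$ so large that:

* the coefficients on $W$ are positive for each of the finitely many sets $W\cup S$;
* at each proper subset of $W$, the inadmissible variables are exactly the missing elements of $W$.

The second requirement can be met because all $\tau_{tj}$ are positive, while $d_z$ keeps its positive value from Lemma 1. Subsets of $W$ are sign correct. Once all of $W$ is present, no element of $W$ can be dropped.

Put $H=W\cup H_0$ and $n=|H|=3k+h+5$. The programme is

$$\text{maximize }\ \mathbf b_0\cdot y\quad\text{subject to}\quad x_j=\mathbf b_j\cdot y\ge0\ \ (j\in H),\qquad |y_i|\le M\ \ (i=1,\dots,n).\tag{4}$$

The origin is a nondegenerate vertex. It is not optimal, since it has a final set with $d_0=2k>0$.

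To construct the initial point, list $H$ as $j_1,\dots,j_n$ in the order $W,U,P,z$, and put $S_l=\{j_1,\dots,j_l\}$. By the choice of $\Lambda$ and Lemmas 1 and 2, each $S_l$ with $l<n$ is sign correct and has $d_{j_{l+1}}(S_l)<0$. Define, backwards,

$$Y_n=0,\qquad Y_l=Y_{l+1}-\lambda_l\,\mathbf d(S_l).$$

If the rational numbers $\lambda_l>0$ are successively chosen small enough, then $x_j(Y_l)=0$ for $j\in S_l$ and $x_j(Y_l)>0$ for $j\in H\setminus S_l$. Let $M$ be an integer exceeding the absolute values of all coordinates of these points.

The point $Y_0$ is interior. At $Y_l$, for $l<n$, the set $S_l$ is final, and the move ends at $Y_{l+1}$. There the only permitted change is to add $j_{l+1}$. Thus, whatever the rule, the method reaches the origin after $n$ moves and then forms the operation set $H$.

### 4. Proof of the Lower Bound

We call the elements of $U\cup P$ *roles*. A numbering $\sigma$ assigns to these roles, bijectively, a fixed set of numbers under which they appear in the display. All other variables keep fixed numbers.

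By Lemmas 2 and 3 and the equality of lengths, the displays at the origin have two invariance properties.

* At $W\cup U\cup E$, the display is unchanged if the numbers of the roles in $P\setminus E$ are permuted.
* At $H\setminus K$, it is unchanged if the numbers of the members of the intact triples are permuted in any way.

The run at the origin has the following structure. From $W\cup U$ the rule can only add variables, until it adds $z$. It is then at a set $H\setminus K$ with $K\subseteq R$. From there it drops variables until it either reaches the final set $H\setminus R$ or drops an element of $U$.

In the latter event, Lemma 1 forces it to go on dropping until only $W$ and a proper subset of $U$ remain. It must then add elements of $U$ until it is back at $W\cup U$. No final set occurs on the way.

**Lemma 4.** *Fix a memory state, and let $\sigma$ be uniformly random.*

(i) *Starting from $W\cup U$, the probability that the addition of $z$ produces a set $H\setminus K$ with $|K|\ge t$ is at most $\big(2k/(2k+h)\big)^t$.*

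(ii) *Starting from $H\setminus K$, for a fixed set of roles $K\subseteq R$, the probability of reaching the final set before dropping an element of $U$ is at most $(2/3)^{k-|K|}$.*

Proof. (i) Condition on the numbers of the roles in $U$. List the numbers of $P$ in the order in which they are added. Within one change, list them increasingly. Put those which are never added at the end, also increasingly.

By the first invariance property, the choice of the next number in the list is independent of how the unlisted roles are assigned to the unlisted numbers. The resulting list of roles is therefore a uniformly random ordering of $P$. If $|K|\ge t$, its last $t$ entries belong to $R$. This has probability at most $(|R|/|P|)^t$.

(ii) Suppose that $J$ triples are intact, that the numbers of all other roles are fixed, and that the remaining $3J$ numbers are assigned uniformly. We show by induction on the size of the operation set that the probability in question is at most $(2/3)^J$, for every memory state.

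For $J=0$ there is nothing to prove. For $J>0$ we are in Case I. By the second invariance property, the rule's choice of a change and of a new memory state is independent of the assignment of the $3J$ numbers. Suppose that the change drops $t\ge0$ of these numbers. The probability that none of them has a role in $U$ is at most $(2/3)^t$.

If no element of $U$ is dropped, at least $J-t$ triples remain intact. Condition on the newly broken triples and on the numbers of their members. The remaining assignment is again uniform, so induction gives the bound $(2/3)^t(2/3)^{J-t}=(2/3)^J$.

Initially $J\ge k-|K|$, which proves (ii). ∎

Proof of Theorem 1. Take $h=2k$ and $\theta=k/14$. For a fixed numbering $\sigma$ and memory state $q$, let $\alpha_\sigma(q)$ be the probability that a run from $W\cup U$ has $|K|>\theta$ just after $z$ is added. Let $\beta_\sigma(q,K)$ be the probability of the event in Lemma 4(ii). These probabilities refer only to the random choices of the rule. Put

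$$Z(\sigma)=\sum_q\Big(\alpha_\sigma(q)+\sum_{K\subseteq R,\ |K|\le\theta}\beta_\sigma(q,K)\Big).\tag{5}$$

By Lemma 4, the mean of $\alpha_\sigma(q)$ over $\sigma$ is at most $2^{-\theta}$. The mean of the inner sum is at most

$$\sum_{t=0}^{2k}\binom{2k}{t}\Big(\frac23\Big)^{k-t}32^{\theta-t}
=2^{5\theta}\Big[\frac23\Big(\frac{67}{64}\Big)^2\Big]^k\le2^{-\theta},$$

because $\frac23(\frac{67}{64})^2<0.731<2^{-3/7}$. We may therefore fix a numbering for which

$$Z=Z(\sigma)\le2^{\mu+1-k/14}.$$

Divide the run at the origin into attempts. The first begins at $H$, and each later one begins on a return to $W\cup U$. The sum (5) ranges over all memory states. Hence, whatever has happened earlier, an attempt reaches the final set with conditional probability at most $Z$.

Each attempt contains at least one change. So the probability of success within $T$ changes is at most $TZ$, and the expected number of changes is at least $1/Z$. This proves (a).

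For a deterministic rule, every term of (5) is $0$ or $1$. Under the assumption of (b) we have $Z<1$, hence $Z=0$, and every attempt fails. There are finitely many pairs of an operation set and a memory state, so the run cycles.

If the method starts at the origin with the empty set, it must first add $W$ and then $U$. The same argument applies from there. ∎

**Remark.** The theorem also restricts rules which store displayed numbers exactly. Up to permutations of the triples and of $G$, there are only polynomially many operation sets. So the entries of all displays which occur take only polynomially many values, and storing one entry or one index costs $O(\log N)$ bits. A deterministic local rule whose memory consists of such items needs $\Omega(N/\log N)$ of them to avoid cycling.

### 5. A Small Example

Take $k=1$ and $h=5$, so that $n=13$. Then $D=9$, $a=5050$ and $C=8749$. Writing each coefficient as its index, the forms (1) are

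$$r+1,\qquad s+1,\qquad g_l-2z+1\quad(l=1,\dots,5),\qquad r+s+\sum_lg_l-9z-9,$$

$$25251u-15250r-20300s-10\sum_lg_l-8749 .$$

At the full operation set, $u=r=s=-1$, $g_l=31$ and $z=16$. Dropping $r$ and $s$ gives the final set, with $u=10099/25251$, $g_l=27$ and $z=14$. Dropping $u$ forces the loss of all nine variables of $H_0$.

Apply (5) with one memory state and $\theta=0$. By Lemma 4 the mean of $Z$ is at most $\frac27+\frac23<1$. Hence:

*Every deterministic local rule without memory cycles on some numbering of this one programme with 13 basic variables.*

## II. TWO FINITE RULES

### 1. Reduction to a Single Point

No nondegeneracy is assumed in this part. Both rules change one variable at a time. Adding a single inadmissible variable preserves independence, because $\mathbf d(S)$ is orthogonal to the span of the vectors of $S$.

It suffices to show that a final set is reached at each point. The number of moves is then finite by [1, Part I, Sec. 4], and we recall a short reason. After a move, the old final set $S$ is still sign correct but has an inadmissible variable. So the minimum of $F$ over $B\ge0$ at the new point is less than $F(B(S))$. Thus $d_0$ decreases strictly from one final set to the next, and no final set recurs.

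### 2. A Rule Which Uses Only Signs

**Theorem 2.** *There is a deterministic local rule with at most $(2N+1)^N$ memory states which makes the multiplex method finite on every linear programme with $N$ variables. It uses only $H$, $S$ and the signs of the regression coefficients and direction numbers.*

Proof. For $A\subseteq H$, call $S$ *settled on $A$* if $B_j(S)\ge0$ and $d_j(S)\ge0$ for all $j\in A$.

We define a recursive procedure $\mathrm{Solve}(A)$, which changes $S$ only inside $A$. It runs through the elements $v\in A$ in increasing order and performs two steps for each.

1. If $v\in S$, *hold* $v$ for the duration of this step and call $\mathrm{Solve}(A\setminus\{v\})$.
2. If $v\notin S$, call $\mathrm{Solve}(A\setminus\{v\})$. Afterwards add $v$ if $d_v(S)<0$.

At its beginning and after each step, the procedure returns if $S$ is settled on $A$.

One instruction overrides all others. It is examined after every change and every new hold. If some held variable has a negative coefficient, take the one held at the outermost level. Abandon all calls below that level, drop the variable, and regard step 1 at that level as finished.

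The rule runs $\mathrm{Solve}(H)$, and it clears its memory at each move. Every call ends, since it makes at most $2|A|$ calls on smaller sets. We prove by induction on $|A|$ that a call which is not abandoned ends with $S$ settled on $A$, and that all its changes are permitted. For $A=\emptyset$ this is clear.

Only variables with negative coefficients are dropped. When $v$ is added, $S$ is settled on $A\setminus\{v\}$ by induction. Every element of $I=S\setminus A$ is held at an outer level, so its coefficient is nonnegative too. Hence $S$ is sign correct, and the addition is permitted.

The set $I$ stays fixed unless the call is abandoned. Call a vector *allowed* if it is supported on $I\cup A$ and is nonnegative on $A$. For $j\in A$ let $\varphi(j)$ be the minimum of $F$ over allowed vectors with $B_j=0$. Choose $v$ with the least $\varphi(v)$. We show that the call returns, at the latest, after treating this $v$.

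If the inner call of step 1 returns without being abandoned, then $B_v\ge0$, and $S$ is settled on $A$. Otherwise $v\notin S$, and unless $S$ is already settled, step 2 is performed. Its inner call leaves $S$ settled on $A\setminus\{v\}$, so $F(B(S))=\varphi(v)$. If $d_v\ge0$, we are done.

If $d_v<0$, a slight increase of $B_v$ gives an allowed vector with $F<\varphi(v)$. By the choice of $v$, every such vector is strictly positive on all of $A$. This has two consequences. First, $S\cup\{v\}=I\cup A$. Second, a minimizer of $F$ over the allowed vectors is positive on $A$, and so equals $B(I\cup A)$. Adding $v$ therefore settles $S$ on $A$. This completes the induction.

The call $\mathrm{Solve}(H)$ cannot be abandoned, so it produces a final set. Between two changes the rule has to remember, for each open call, the current element and the current step. This is a list of at most $N$ entries, each with $2N$ possible values. There are at most $(2N+1)^N$ such lists. ∎

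### 3. A Rule Without Memory Which Uses the Inverse Matrix

The display contains the diagonal of the inverse Gram matrix. If the whole inverse is available, the need for memory disappears. Formulae for updating this inverse are given in [1, Part I, Sec. 5].

**Theorem 3.** *There is a deterministic rule without memory which makes the multiplex method finite on every linear programme. It uses only $B(S)$, the signs of the direction numbers and the inverse Gram matrix of $S$. Given these, it selects a variable to drop in $O(|S|^2)$ arithmetic operations.*

Proof. Let $\mathbf m_j$ be column $j$ of the inverse. A *candidate* for $S$ is a nonnegative vector of the form

$$V=B(S)-t\,\mathbf m_j,\qquad j\in S,\quad t>0 .$$

Equivalently, $V\ge0$ is supported on $S$, and at $V$ the derivative of $F$ is negative for the index $j$ and zero for the other indices of $S$. We have

$$F(V)=F(B(S))+\tfrac12t^2m_{jj}>F(B(S)).\tag{6}$$

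In Case II the rule adds the first inadmissible variable. In Case I, if there is no candidate, it drops the first variable with a negative coefficient.

Otherwise it finds a candidate $V$ with the least value of $F$, breaking ties by index. For each $j$, the values of $t$ giving a nonnegative vector form a closed interval, possibly empty, which does not contain $0$. So $V$ exists and is found in $O(|S|^2)$ operations. Some index $i$ has $V_i=0$ and $B_i(S)<0$, for otherwise $t$ could be decreased. The rule drops the first such $i$.

Since $B_j(S)=V_j+tm_{jj}>0$, we have $i\ne j$. By the description in terms of derivatives, $V$ is also a candidate for $S\setminus\{i\}$.

Now let $j$ be added to a sign correct set $S$. Then $B(S)$ is a candidate for $S\cup\{j\}$. By the preceding paragraph, every subsequent set, up to and including the next sign correct set $S'$, has a candidate of value at most $F(B(S))$. By (6), $F(B(S'))<F(B(S))$. So no sign correct set recurs. Every sequence of drops is finite, and therefore a final set is reached. ∎

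### 4. Concluding Remarks

Theorems 1 and 2 place the memory needed by a finite deterministic local rule between $\Omega(N)$ and $O(N\log N)$ bits. The logarithmic gap remains open. Theorems 2 and 3 assert finiteness only, and give no polynomial bound on the number of changes.

The closest earlier result known to us is due to Kosachev [3, Appendix B]. He exhibits a cycle for one rule, minimum selection with priority for dropping. Theorem 1 treats all local rules at once, including those with memory, randomization and block changes. The selection used in Meyer's hinge algorithm [4], which adds the most violated variable and drops the most negative one, is local and has no memory. It therefore falls under Part I, Sec. 5, with or without normalization of the vectors.

The priority of Case I over Case II is essential. If it is given up, and the vectors are independent, Murty's least-index rule [5] is finite without memory.

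The methods of Lawson and Hanson [6] and of Wolfe [7] respect this priority. They store a feasible coefficient vector and perform a ratio test. The Remark in Part I, Sec. 4 shows that a local rule cannot manage with storing many fewer displayed numbers than such a vector has entries. The rule of Theorem 3 is their ratio test, with the added observation that a suitable feasible vector can be recovered from the inverse matrix.

Slow randomized pivoting was exhibited by Morris [8] for complementarity problems with nonsymmetric P-matrices. Lower bounds for classes of pivot rules defined by the information they use were obtained, in other settings, by Disser, Loho, Maat and Mosis [9].
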